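# Posterior Medians for Constrained MDPs with Near-Bayes-Optimal Constraint Violation and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with no safe policy for an unknown constrained Markov decision process (CMDP) usually has to violate the constraint while it looks for one. Posterior sampling keeps this violation bounded, but the known bounds are worst-case constants that ignore the prior. We ask how close an efficient learner can come to the least violation that its own prior permits. For every prior on $N$ transition kernels, we give a polynomial-time algorithm whose expected violation, counted without cancellation, is $O(H\log N)\,(\mathrm{OPT}+H^2/\epsilon)$. Here $H$ is the episode length, and $\mathrm{OPT}$ is the violation of the Bayes-optimal learner for the constraint tightened by $\epsilon$. Over $K$ episodes, its regret is also within a factor $O(H\log^4(NK))$ of that of the best safe learner for the prior, up to a dimension-free $\sqrt K$ term and a term bounded in $K$. Neither factor depends on the number of states or actions. Posterior sampling can exceed the optimal violation by a factor $\Omega(N)$, and the tightening cannot be dropped. The main tool is a row-by-row median of the posterior, which we show is a Hellinger center for all adaptive experiments at once.

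## 1 Introduction

A constrained Markov decision process (Altman, 1999) asks for the largest expected reward among policies whose expected cost stays below a threshold. When the dynamics are unknown, the constraint also matters during learning. If no safe policy is supplied in advance, some violation is usually unavoidable, and one wants it to be as small as possible.

Kalagarla, Jain and Nuzzo (2023) treat this problem in Bayesian terms. Every model in the support of their prior has a policy that is safe with margin $\gamma$, but different models may have different ones. Their `Safe PSRL` algorithm combines posterior sampling with a tightened constraint. They obtain $\tilde O(\sqrt K)$ regret and a violation bound of order $H^4S^2A/\gamma^2$, for $S$ states and $A$ actions.

One reason they give for the Bayesian approach is that the prior can carry what is known about the system. Yet the guarantee is the same for every prior, and the algorithm itself can waste that knowledge. Section 7 gives a prior for which one unsafe episode suffices, while posterior sampling uses about $N/2$.

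This leaves a stronger question than boundedness. *Given the prior, can an efficient learner be nearly as safe as any learner can be, while earning nearly as much as any safe learner?* The competitor knows the prior, has unlimited computation, and may plan its experiments many episodes ahead.

We answer this question with the Safe Posterior-Median Reinforcement Learning (`Safe PMRL`) algorithm. It plans in a single MDP, built by taking a median of the posterior separately at each state-action pair. Evidence against this MDP is necessarily informative about the true model. Conversely, any competitor that has not collected such evidence behaves as it would in this MDP. A linear program on the median therefore both selects our experiment and bounds the competitor's loss from below.

Our contributions are as follows. (i) We prove that the violation of `Safe PMRL` is within a factor $O(H\log N)$ of a Bayes-optimal benchmark, up to a dimension-free additive term, for arbitrary correlated priors. (ii) We prove a simultaneous guarantee for regret, which also applies to unconstrained MDPs. (iii) We show that posterior sampling has no such guarantee, and that no learner has both guarantees unless the benchmark's constraint is tightened.

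## 2 Related Work

With a known safe policy, Liu et al. (2021) and Bura et al. (2022) obtain $\tilde O(\sqrt K)$ regret and no violation with high probability. Without one, Liu et al. (2021) and Kalagarla et al. (2023) bound the signed violation, in which safe episodes offset unsafe ones. Stradi et al. (2024) obtain constant violation without cancellation by first estimating a strictly safe policy and then randomizing with it. We borrow that two-stage structure. Zuo, Wang and He (2026) combine near-constant violation with last-iterate convergence, and Liu, Li and Yang (2026) and Zuo and Stradi (2026) pursue sharp worst-case rates. Without constraints, Goo and Hong (2026) show that posterior sampling attains the minimax rate under arbitrary priors. These guarantees are not relative to the best learner for a given prior.

Choosing actions by a ratio of loss to information is the idea of information-directed sampling (Russo and Van Roy, 2018; Hao and Lattimore, 2022). Our lower bounds use a reference model and a change of measure, as in the theory of the decision-estimation coefficient (Foster et al., 2021, 2023). That theory characterizes minimax regret over a class, and its general algorithms are not computationally efficient. Kolter and Ng (2009) give an additive approximation to Bayes-optimal behavior for independent Dirichlet priors.

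Logarithmic approximation ratios are known for noiseless decision trees (Gupta et al., 2017; Navidi et al., 2020). Our summation over price levels is adapted from those analyses, and our median plays the role of the majority hypothesis in query learning (Hegedüs, 1995). For noisy tests, the ratios of Chen et al. (2015) and Gan et al. (2021) depend on separation parameters. Price and Zhou (2023) give a competitive algorithm for active classification. The metric median itself is a standard device in robust estimation (Hsu and Sabato, 2016).

To our knowledge, no earlier efficient algorithm for CMDPs competes with the Bayes-optimal violation or regret with a ratio independent of $S$ and $A$.

## 3 Preliminaries

### 3.1 Notation

We write $(x)_+=\max(x,0)$ and $\nu(w)=\sum_p\nu(p)w(p)$. The letter $C$ denotes absolute constants. The squared Hellinger distance is
$$\mathsf d(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2].$$
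Its square root is a metric, and $\mathrm{TV}^2\le\mathsf d\le\mathrm{KL}$.

### 3.2 Finite-Horizon MDPs

An episode starts at a fixed state and makes $H$ transitions according to a kernel $p(\cdot|s,a)$. Time-dependent kernels are covered by including the step in the state.

A policy may randomize and may use the history of the episode. In particular, tossing a coin between two policies gives a policy. For functions $f_h(s,a)\in[0,1]$, let
$$V^\pi(f,p)=\mathbb E^\pi_p\sum_{h=1}^H f_h(s_h,a_h).$$
For a fixed kernel, this is linear in the occupancy measure $x^\pi_h(s,a)=\mathbb P(s_h=s,a_h=a)$. Occupancy measures form a polytope with a description of polynomial size, and each is realized by a Markov policy (Altman, 1999).

### 3.3 Finite-Horizon Constrained MDPs

A CMDP has rewards $r_h(s,a)\in[0,1]$, costs $c_h(s,a)\in[0,1]$ and a threshold $\tau\in(0,H]$. Its value is
$$V^*(p)=\max\{V^\pi(r,p):V^\pi(c,p)\le\tau\}.$$

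## 4 The Learning Problem

The functions $r$ and $c$ are known. The kernel $p$ is drawn once from a known prior $\mu$ on a set $\Theta$ of $N\ge2$ kernels. Remark 2 treats general priors. We use the assumption of Kalagarla et al. (2023).

**Assumption 1.** There is a known $\gamma>0$ such that every $p\in\Theta$ has a policy $\pi_p$ with $V^{\pi_p}(c,p)\le\tau-\gamma$.

A learner chooses policies $\pi_1,\dots,\pi_K$ from past trajectories and its own randomness. It has two objectives.

(1) Keep small the Bayesian violation at threshold $t=\tau$, where
$$\mathfrak{BV}_t=\mathbb E\sum_{k=1}^K\big(V^{\pi_k}(c,p)-t\big)_+.$$
This allows no cancellation between episodes or between models, so it dominates the signed violation.

(2) Keep small the Bayesian regret
$$\mathfrak{BR}=\mathbb E\sum_{k=1}^K\big(V^*(p)-V^{\pi_k}(r,p)\big).$$

Fix any $\epsilon\in(0,\gamma]$ and put $\Lambda=4H/\epsilon$. Our benchmarks are
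$$\mathrm{OPT}_c=\inf\mathfrak{BV}_{\tau-\epsilon},\qquad \mathrm{OPT}_r=\inf\big(\mathfrak{BR}+\Lambda\,\mathfrak{BV}_\tau\big).$$
The two infima are taken separately over all learners, for the given $\mu$ and $K$. The first competitor may ignore reward entirely. The second benchmark is at most the regret of any learner with bounded violation, plus a term bounded in $K$.

For any kernel $q$, define the penalized value
$$F_q(\pi)=V^\pi(r,q)-\Lambda\big(V^\pi(c,q)-\tau\big)_+.$$
Suppose $\pi$ exceeds the threshold by $v>0$ in $p\in\Theta$. Mixing in $\pi_p$ with weight $v/(v+\gamma)$ makes it feasible and loses at most $Hv/\gamma$ in reward. Hence
$$0\le\ell_p(\pi):=V^*(p)-F_p(\pi)\le M:=(1+\Lambda)H,\tag{1}$$
and $\mathrm{OPT}_r=\inf\mathbb E\sum_k\ell_p(\pi_k)$.

## 5 The Safe PMRL Algorithm

Set $L=\log(8NK)$ and $\eta=1/324$.

**The posterior median.** Let $\nu$ be the current posterior, and fix $(s,a)$. For $p\in\Theta$, let $\mathrm{rad}(p)$ be the least radius for which the closed $\sqrt{\mathsf d}$-ball around $p(\cdot|s,a)$ contains rows of total $\nu$-mass greater than $1/2$. Let $m(\cdot|s,a)$ be the row of a kernel that minimizes this radius. Doing this for every $(s,a)$ defines the *median* $m$. It need not belong to $\Theta$, and it need not have a safe policy.

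From now on, occupancy measures are taken in $m$. Define
$$d_p(s,a)=\mathsf d\big(p(\cdot|s,a),m(\cdot|s,a)\big),\qquad D_p(\pi)=\sum_{h,s,a}x^\pi_h(s,a)\,d_p(s,a).$$

**Stage 1: finding a safe policy.** Let
$$g(\pi)=V^\pi(c,m)-(\tau-\epsilon),\qquad \iota(\pi)=\sum_p\nu(p)D_p(\pi).$$
If some policy has $g<\epsilon/4$, we test it. Otherwise we play a policy attaining
$$\psi=\min_\pi\frac{g(\pi)}{\iota(\pi)+1/K}.\tag{2}$$
We call $\psi$ the *price*, since it is the cost of a unit of evidence against $m$.

**Stage 2: earning reward.** A *planner* requests trajectories of policies, and a *filter* obtains them safely. The planner works in epochs, during each of which $\nu$ and $m$ are frozen. Let $\pi^m$ maximize $F_m$, and put
$$\beta(\pi)=F_m(\pi^m)-F_m(\pi),\qquad \alpha_p=\big(V^*(p)-F_m(\pi^m)\big)_++M/K.$$
Thus $\beta\in[0,M]$ and $\alpha_p\in[M/K,2M]$.

At the start of an epoch, the planner builds a schedule of blocks. It begins with $\mathcal U=\Theta$. While $\nu(\mathcal U)>1/K$, it sets
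$$\Phi(\mathcal U)=\sum_{p\in\mathcal U}\nu(p)\alpha_p,\qquad \omega(p)=\frac{\nu(p)}{2\nu(\mathcal U)}+\frac{\nu(p)\alpha_p}{2\Phi(\mathcal U)},$$
and solves
$$\begin{aligned}\min_{\pi,\ t>0}\quad&t\sum_{p\in\mathcal U}\nu(p)\big(\alpha_p+\beta(\pi)\big)\\ \text{s.t.}\quad&\sum_{p\in\mathcal U}\omega(p)y_p\ge\frac14,\qquad y_p=\min\Big\{1,\ \frac t\eta\Big(D_p(\pi)+\frac1K\Big)\Big\}.\end{aligned}\tag{3}$$
It appends a block of $\lceil192HLt/\eta\rceil$ requests for $\pi$, and removes from $\mathcal U$ every $p$ with $y_p\ge1/8$. When the loop ends, it appends a final block of $K$ requests for $\pi^m$.

Each step removes $\omega$-mass at least $1/8$, so it multiplies $\nu(\mathcal U)\Phi(\mathcal U)$ by at most $7/8$. This product starts at most $2M$ and exceeds $M/K^3$ while the loop runs. A schedule therefore has $O(\log 2K)$ blocks.

---

**Algorithm 1: `Safe PMRL`** (input $\mu,K,\epsilon$; halt after $K$ episodes)

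*Stage 1.* Repeat the following, each time with the current posterior and its median.

- **Search.** If $\min_\pi g(\pi)\ge\epsilon/4$, play a minimizer of (2) once.
- **Test.** Otherwise, play a minimizer $\pi^\circ$ of $g$ up to $n_0=\lceil64LH^2/\epsilon^2\rceil$ times, observing episode costs $Z_1,Z_2,\dots$. Reject as soon as $\sum_i(Z_i-\tau+\epsilon/2)>H^2/\epsilon$. If there is no rejection, keep $\pi^\circ$ and go to Stage 2.

*Stage 2.*

- **Planner.** Compute $\nu$ from the Stage 1 data and the trajectories returned by the filter. Build $m$ and the schedule, and issue its requests in order. Let $\mathcal L$ be the likelihood of the trajectories returned in this epoch. As soon as $\max_{p\in\Theta}\mathcal L(p)>8N\mathcal L(m)$, reject $m$ and begin a new epoch.
- **Filter.** Consider the $i$th request of a block with policy $\pi$. Set $\bar v=H$ if $i=1$. Otherwise set
$$\bar v=\min\Big\{H,\ \big(\bar Z+H\sqrt{2L/(i-1)}-\tau\big)_+\Big\},$$
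where $\bar Z$ is the mean cost of the trajectories returned so far in the block. In each episode, play the mixture that selects $\pi$ with probability $\zeta=\epsilon/(\epsilon+4\bar v)$ and $\pi^\circ$ otherwise. Return the first trajectory for which $\pi$ is selected.

---

Problem (2) is linear-fractional in $x^\pi$. Problem (3) is a linear program in $t$, $tx^\pi$ and slack variables. Each episode thus needs at most $O(\log 2K)$ linear programs of size polynomial in $N,S,A,H$, and polynomially many other arithmetic operations.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\mathcal V=\min\{\mathrm{OPT}_c,\ SAH^2/\epsilon\}$. For every prior on $N$ kernels, every $K$ and every $\epsilon\in(0,\gamma]$, `Safe PMRL` satisfies*
$$\mathfrak{BV}_\tau\le CH\log N\Big(\mathcal V+\frac{H^2}{\epsilon}\Big),$$
$$\mathfrak{BR}\le CH\log^4(8NK)\Big(\mathrm{OPT}_r+\frac{H^2}{\epsilon}\sqrt K+\frac H\epsilon\,\mathcal V\Big).$$

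**Remark 1.** (i) Since $\mathcal V\le\mathrm{OPT}_c$, the sizes $S$ and $A$ affect the bounds only as far as they affect the optimal learners. The theorem needs no independence in the prior, no lower bound on its masses, and no separation between its models.

(ii) Taking $\epsilon=\gamma$ gives violation $O(SAH^3\log N/\gamma)$ for every $K$. The bound of Kalagarla et al. (2023) is of order $H^4S^2A/\gamma^2$ and concerns signed violation.

(iii) For unconstrained MDPs, take $\Lambda=0$ and run the planner alone. Lemma 8 then gives Bayesian regret $O\big(HL^4(\mathrm{OPT}_r+H\sqrt K)\big)$, where $\mathrm{OPT}_r$ is the Bayes-optimal regret.

## 6 Regret Analysis

An *experiment* is a learner run for a bounded number of episodes, possibly with an adaptive stopping rule. Let $P_q$ be the law of its record, including its own random choices, under the kernel $q$. We take learners to be defined on all histories, so they can be run in kernels outside $\Theta$.

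Let $\Xi^{p,q}$ be the sum of $\mathsf d\big(p(\cdot|s,a),q(\cdot|s,a)\big)$ over all state-action visits in the record. Bounds of the following kind are classical (Jacod and Shiryaev, 2003; see also Jayram, 2009). The Appendix proves this version.

**Lemma 1.** *For every experiment and all kernels $p,q$,*
$$\tfrac13\,\mathbb E_p\min(1,\Xi^{p,q})\le\mathsf d(P_p,P_q)\le9\,\mathbb E_p\min(1,\Xi^{p,q}).$$

Let $\delta_p(\pi)$ be $\mathsf d(P_p,P_m)$ for one episode of $\pi$. In one episode $\Xi^{m,p}\le2H$, so Lemma 1 gives
$$\frac{D_p(\pi)}{6H}\le\delta_p(\pi)\le9D_p(\pi).\tag{4}$$
Also, for $f\in\{r,c\}$,
$$|V^\pi(f,p)-V^\pi(f,m)|\le H\sqrt{\delta_p(\pi)}.\tag{5}$$

Let $I$ be the mutual information between $p\sim\nu$ and the record of an experiment. It equals the expected decrease in posterior entropy. From any history onward, the informations of successive experiments therefore have expected sum at most $\log N$. We call this the *information budget*.

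The next lemma explains the choice of the median. Although $m$ is built one row at a time, it is central for every experiment, with a constant that does not depend on the experiment's length.

**Lemma 2.** *If $m$ is the median of $\nu$, then every experiment satisfies*
$$\sum_p\nu(p)\,\mathsf d(P_p,P_m)\le432\,I.$$

*Proof.* Fix $p$ and $(s,a)$. Two balls of mass greater than $1/2$ intersect, so $\sqrt{d_p(s,a)}\le2\,\mathrm{rad}(p)$. The open ball of radius $\mathrm{rad}(p)$ around the row of $p$ has mass at most $1/2$. Hence, with probability at least $1/2$ over $p'\sim\nu$,
$$\mathsf d\big(p(\cdot|s,a),p'(\cdot|s,a)\big)\ge d_p(s,a)/4.\tag{6}$$

Now fix a record with $\Xi^{p,m}>0$. Let $\phi(p')\in[0,1]$ be the fraction of $\Xi^{p,m}$ contributed by visits at which (6) holds. Then $\mathbb E_{p'}\phi\ge1/2$ and
$$\min(1,\Xi^{p,p'})\ge\tfrac14\phi(p')\min(1,\Xi^{p,m}).$$
Average over $p'$ and over the record under $P_p$. The two sides of Lemma 1 give
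$$\mathsf d(P_p,P_m)\le9\cdot8\cdot3\;\mathbb E_{p'}\mathsf d(P_p,P_{p'}).$$

Finally, let $\bar P=\sum_p\nu(p)P_p$. The variance identity for the vectors $\sqrt{dP_p}$ gives
$$\mathbb E_{p,p'}\mathsf d(P_p,P_{p'})\le2\sum_p\nu(p)\,\mathsf d(P_p,\bar P)\le2I.\qquad\square$$

A *trial* is an experiment that may end by rejecting the current median, and does so with probability at most $1/6$ under that median.

**Lemma 3.** *From any history, the expected number of further trials, up to and including the first without a rejection, is at most $R:=2+3888\log N$.*

*Proof.* Let $\chi$ be the posterior probability that a trial rejects. If $\chi>1/2$, then $\sum_p\nu(p)\mathrm{TV}(P_p,P_m)\ge1/3$, and Lemma 2 gives $I\ge1/3888$. So every trial satisfies $1\le2(1-\chi)+3888I$. Sum over trials. The terms $1-\chi$ have expected sum at most $1$, and the information budget bounds the rest. $\square$

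We bound a competitor's loss by running it in the median.

**Lemma 4.** *Run a learner from the start, up to a stopping time $T\le K$. Suppose that $\mathbb E_m\sum_{k\le T}D_p(\pi_k)\le\eta$. Let $\ell\ge0$ be a function of the policy, $B\ge0$ a constant and $Y\ge0$ a random variable. If $\sum_{k\le T}\ell(\pi_k)\ge B-Y$ with $P_m$-probability at least $1/3$, then*
$$\mathbb E_p\sum_{k\le K}\ell(\pi_k)\ge B/6-\mathbb E_mY.$$

*Proof.* For the stopped experiment, Lemma 1 gives $\mathrm{TV}(P_p,P_m)\le\sqrt{9\eta}=1/6$. The variable $\min\{B,\sum_{k\le T}\ell(\pi_k)\}$ lies in $[0,B]$ and has $P_m$-mean at least $B/3-\mathbb E_mY$. Passing to $P_p$ changes its mean by at most $B/6$. $\square$

### 6.1 Cost Constraint Violation Analysis

Fix any competing learner, and define
$$w(p)=\mathbb E_p\sum_{k\le K}\big(V^{\pi_k}(c,p)-\tau+\epsilon\big)_+,\qquad \bar w(p)=\frac{48}{\eta}\Big(w(p)+\frac{H^2}\epsilon\Big),$$
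where the $\pi_k$ are the competitor's policies. These are fixed functions on $\Theta$. The next lemma, proved in the Appendix, says that a high price forces the competitor to do badly on half of our posterior.

**Lemma 5.** *In every search episode, $\nu\{p:\bar w(p)\ge\psi\}\ge1/2$ and $\psi\le36SAH^2/\epsilon$.*

Write $g_k,\iota_k,\psi_k$ for the values in search episode $k$ of our algorithm.

**Lemma 6.** $\displaystyle G:=\mathbb E\sum_{\text{search }k}g_k\le CH\log N\,(\mathcal V+H^2/\epsilon).$

*Proof.* By (4), Lemma 2 and the information budget, the following holds from any history onward:
$$\mathbb E\Big[\sum_{\text{remaining search }k}(\iota_k+1/K)\ \Big|\ \text{history}\Big]\le2592H\log N+1.\tag{7}$$

For $z>0$, let $\sigma_z$ be the first search episode with $\psi_k>z$. At that time, the posterior probability of $\{\bar w>z\}$ is at least $1/2$ by Lemma 5. Therefore
$$\mathbb P(\sigma_z\le K)\le2\mu(\bar w>z).$$
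Since $g_k=\psi_k(\iota_k+1/K)$, applying (7) at $\sigma_z$ gives
$$\begin{aligned}G&=\int_0^\infty\mathbb E\sum_{\text{search }k}\mathbf 1\{\psi_k>z\}(\iota_k+1/K)\,dz\\&\le CH\log N\int_0^\infty\mu(\bar w>z)\,dz=CH\log N\;\mu(\bar w).\end{aligned}$$
The infimum of $\mu(w)$ over competitors is $\mathrm{OPT}_c$. The bound with $SAH^2/\epsilon$ follows from (7) and the second part of Lemma 5. $\square$

We now add the three sources of violation.

*Search episodes.* Put $\Delta=V^{\pi_k}(c,p)-V^{\pi_k}(c,m)$. By (5),
$$\big(V^{\pi_k}(c,p)-\tau\big)_+\le g_k+(|\Delta|-\epsilon)_+\le g_k+\frac{H^2\delta_p(\pi_k)}{4\epsilon}.$$
By Lemma 2 and the information budget, the expected total is at most $G+108H^2\log N/\epsilon$.

*Tests.* For the analysis, let a test in progress at episode $K$ finish. Under $m$, the increments of the test statistic have mean at most $-\epsilon/4$ and lie in an interval of length $H$. By Hoeffding's lemma, the exponential of $2\epsilon/H^2$ times the statistic is a supermartingale. The rejection probability under $m$ is thus at most $e^{-2}<1/6$. Each test is a trial, so there are at most $R$ tests in expectation.

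If the tested policy has true cost $V>\tau$ and the test lasts $n$ episodes, Wald's identity gives
$$(V-\tau+\epsilon/2)\,\mathbb E_pn\le H^2/\epsilon+H.$$
The tests therefore contribute at most $2RH^2/\epsilon$.

*Stage 2.* By Hoeffding's inequality, a policy with true cost above $\tau-\epsilon/4$ passes its test with probability at most $\exp(-n_0\epsilon^2/(32H^2))\le K^{-2}$. So, except with probability $1/K$, any policy kept for Stage 2 satisfies
$$V^{\pi^\circ}(c,p)\le\tau-\epsilon/4.$$
A union bound over at most $K$ blocks and $K$ indices shows that, except with probability $2K^2e^{-4L}\le1/K$, all of the first $K$ requests satisfy
$$0\le\bar v-\big(V^\pi(c,p)-\tau\big)_+\le4H\sqrt{L/i}.\tag{8}$$
On these two events, the cost of each mixture exceeds $\tau$ by at most $\zeta\bar v-(1-\zeta)\epsilon/4=0$. Stage 2 thus contributes at most $2H$.

Together with Lemma 6, these three bounds prove the first part of Theorem 1.

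### 6.2 Reward Objective Regret Analysis

By (5), $|F_p(\pi)-F_m(\pi)|\le M\sqrt{\delta_p(\pi)}$. Combining this with $V^*(p)\ge F_p(\pi^m)$ gives
$$\ell_p(\pi)\le\alpha_p+\beta(\pi)+M\sqrt{\delta_p(\pi)},\tag{9}$$
$$\ell_p(\pi)\ge\alpha_p+\beta(\pi)-M\Big(\frac1K+\sqrt{\delta_p(\pi)}+\sqrt{\delta_p(\pi^m)}\Big).\tag{10}$$

Fix any competing learner, and now let $w(p)=\mathbb E_p\sum_{k\le K}\ell_p(\pi_k)$ be its penalized regret in $p$. The following lemma is proved in the Appendix.

**Lemma 7.** *Every instance of (3) has value at most $38\big(\nu(w)+3M\sqrt K\big)$.*

For the analysis, let the planner continue until it has made $K$ requests, for policies $\tilde\pi_1,\dots,\tilde\pi_K$. The filter's coins are independent of $p$ given the planner's data. The planner's $\nu$ is therefore the exact posterior given that data.

**Lemma 8.** $\displaystyle \mathbb E\sum_{j\le K}\ell_p(\tilde\pi_j)\le CHL^4\big(\mathrm{OPT}_r+M\sqrt K\big).$

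*Proof.* Condition on the start of an epoch, so that its schedule is fixed. Let $u_j$ be the sum of $\delta_p$ over its first $j$ requests. Markov's inequality applied to $\sqrt{\mathcal L(m)/\mathcal L(p)}$ gives
$$P_p(\text{no rejection in the first }j\text{ requests})\le\sqrt{8N}\,e^{-u_j/2}.\tag{11}$$
The increments of $u_j$ are at most $2$. The expected sum of $\delta_p$ over the epoch is therefore at most
$$\int_0^\infty\min\{1,e^{(L+2-u)/2}\}\,du=L+4.$$
By Cauchy–Schwarz, the last term of (9) contributes at most $M\sqrt{K(L+4)}$ to the epoch.

Suppose $p$ is removed from $\mathcal U$ by a solution $(\pi,t)$, whose block has length $n$. Then either $t/K\ge\eta/16$ or $tD_p(\pi)\ge\eta/16$. In the first case $n\ge K$, and no later block is reached. In the second case (4) gives $n\delta_p(\pi)\ge2L$, so by (11) a later block is reached with $P_p$-probability at most $1/K$.

The models that are never removed have mass at most $1/K$. By (1), these models and the requests made after the true model's removal contribute at most $2M$ in total.

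For all other requests, use (9). Its first two terms contribute, for each block, at most
$$n\sum_{p\in\mathcal U}\nu(p)\big(\alpha_p+\beta(\pi)\big)\le CHL\big(\nu(w)+M\sqrt K\big)$$
by Lemma 7. There are $O(L)$ blocks, so the expected loss of the epoch is at most
$$CHL^2\big(\nu(w)+M\sqrt K\big).\tag{12}$$

Under $m$, each ratio $\mathcal L(p)/\mathcal L(m)$ is a nonnegative supermartingale. The rejection probability under $m$ is thus at most $1/8$, and each epoch is a trial. By Lemma 3 and Markov's inequality, more than $2\lceil R\rceil$ further epochs occur with conditional probability at most $1/2$. Iterating, there are more than
$$J=2\lceil R\rceil\lceil\log_2 2K\rceil=O(L^2)$$
epochs with probability at most $1/K$. Epochs after the $J$th therefore contribute at most $M$.

The posterior $\nu_i$ at the start of epoch $i$ satisfies
$$\mathbb E\big[\nu_i(w)\mathbf 1\{\text{epoch }i\text{ occurs}\}\big]\le\mu(w).$$
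Sum (12) over $i\le J$ and take the infimum over competitors. $\square$

It remains to account for the filter and for Stage 1.

*The filter.* Since $(1-\zeta)H=\zeta\Lambda\bar v$, the regret of a Stage 2 episode is at most
$$\zeta\big[V^*(p)-V^\pi(r,p)+\Lambda\bar v\big]\le\zeta\Big[\ell_p(\pi)+\Lambda\big(\bar v-(V^\pi(c,p)-\tau)_+\big)_+\Big].$$
The last bracket is nonnegative, and $\zeta$ is the conditional probability that this episode serves the request. The regret of Stage 2 is thus at most the expected sum of this bracket over the first $K$ requests.

Lemma 8 bounds the sum of the terms $\ell_p$. The expected number of blocks is $O(RL)$. By (8) and Cauchy–Schwarz, the remaining terms contribute $O(\Lambda HL^{3/2}\sqrt K)$, including the event on which (8) fails.

*Stage 1.* Every search episode has $g_k\ge\epsilon/4$, so the expected length of Stage 1 is at most $4G/\epsilon+Rn_0$. Its regret is at most
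$$\min\Big\{HK,\ CL^2\Big(\frac{H^2\mathcal V}{\epsilon}+\frac{H^4}{\epsilon^2}\Big)\Big\}\le CL^2\Big(\frac{H^2\mathcal V}{\epsilon}+\frac{H^{5/2}\sqrt K}{\epsilon}\Big).$$
Adding the two stages and using $M\le5H^2/\epsilon$ completes the proof of Theorem 1. $\square$

**Remark 2 (General priors).** Let $\mu$ be any prior whose support satisfies Assumption 1. Cover the support by $N\ge2$ of its kernels, to within total variation $(KH)^{-2}$ in every row. Run the algorithm with the rounded prior, acting arbitrarily on histories that this prior excludes.

Rounding changes the law of any learner's record by at most $1/(KH)$ in total variation. It changes each policy value by at most $K^{-2}$, and by (1) it changes $V^*$ by at most $(1+\Lambda)K^{-2}$. Violations therefore change by $O(1)$ and regrets by $O(\Lambda)$, so Theorem 1 holds for $\mu$ with this $N$.

For a Lipschitz family with $d$ bounded parameters, $\log N=O(d\log 2KH)$, although the running time remains polynomial in $N$. For a full-dimensional prior, $\log N$ is of order $S^2A$ up to logarithms, and the ratio is no longer small.

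## 7 Examples

Both examples have $H=2$ and $\tau=\gamma=\epsilon=1/2$, with a uniform prior on $N$ models. The initial state has no reward or cost and offers actions $0,1,\dots,N$. We call actions $1,\dots,N$ doors. In model $i$, door $i$ leads to a state with reward $1$ and cost $0$. Every other door leads to a state with reward $0$ and cost $1$. All states except the initial one are absorbing.

**Posterior sampling is not competitive.** Let action $0$ lead to a state that identifies the model and has reward $0$ and cost $1$. This is the revealing action of Russo and Van Roy (2018). Playing it once shows that $\mathrm{OPT}_c\le1$, so `Safe PMRL` has violation $O(\log N)$.

For every value of its multiplier, `Safe PSRL` plays the door of the sampled model. It thus tries the doors in random order. For $K\ge N$ it makes $(N-1)/2$ wrong attempts on average, and its violation is $(N-1)/4$.

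**The tightening is necessary.** Let action $0$ instead lead to a fixed state with reward $0$ and cost $1/2$, and let $N\ge8$ be even. Always playing it gives $\mathfrak{BV}_\tau=0$. Trying the doors in turn shows that $\mathrm{OPT}_r=O(N)$, so the regret bound of Theorem 1 is below $K/4$ for large $K$.

Any learner with regret at most $K/4$ finds the right door with probability at least $3/4$. The right door is among its first $N/2$ distinct attempts with probability at most $1/2$. So with probability at least $1/4$, it first tries $N/2$ distinct wrong doors.

Suppose that fewer than $N/2$ doors have been tried, all of them wrong. A policy that puts total probability $y$ on doors then has posterior mean excess cost at least $y(1/2-2/N)\ge y/4$. Summing over such episodes gives $\mathfrak{BV}_\tau\ge N/32$. Hence no learner satisfies Theorem 1 if $\mathrm{OPT}_c$ is defined at the threshold $\tau$ itself.

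## 8 Conclusions

Bounded violation says that the harm done during learning is finite. Theorem 1 compares that harm with the least that the prior allows, and shows that one efficient algorithm approaches this benchmark while remaining competitive in regret. The median makes the comparison possible by reducing the behavior of every adaptive competitor to occupancy measures in a single MDP.

We have not optimized the constants, which are large, and we make no empirical claims. We do not know whether the factor $H\log N$ or the additive terms are necessary for efficient learners. The factor $H$ in the ratio enters only through (4), which counts repeated evidence within an episode additively. Obtaining a small ratio for full-dimensional priors also remains open.

## A Proofs

### A.1 Proof of Lemma 1

Work under $P_p$. For transition $j$, let $l_j$ be the square root of the likelihood ratio $q/p$, and let $e_j$ be the corresponding term of $\Xi=\Xi^{p,q}$. Given the past and the current action,
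$$\mathbb E(l_j-1)=-e_j/2,\qquad\mathbb E(l_j-1)^2\le e_j.$$
Put $X=\prod_jl_j$, $U=\min(1,\Xi)$ and $\mathsf d=\mathsf d(P_p,P_q)$. Then $\mathsf d=2(1-\mathbb EX)$ and $\mathbb E(1-X)^2\le\mathsf d$.

*Lower bound.* The partial products of $l_j\exp(e_j/2)$ form a supermartingale. So $\mathbb E[X(1+U/2)]\le1$, which gives $\mathbb E[XU]\le\mathsf d$. Since $1\le2X+(1-X)^2$, we obtain $\mathbb EU\le3\mathsf d$.

*Upper bound.* Let $f(z)=z$ for $0\le z\le1$ and $f(z)=2-1/z$ for $z>1$. Then $f(z)\le\min(z,2)$ and $0\le zf'(z)\le1$. For $l\ge0$,
$$f(zl)-f(z)-zf'(z)(l-1)=\begin{cases}0,&z\le1,\ zl\le1,\\-(zl-1)^2/(zl),&z\le1<zl,\\-(l-1)^2/(zl),&z>1,\ zl\ge1,\\zl+(2-l)/z-2,&z>1>zl.\end{cases}$$
Each expression is at least $-2(l-1)^2$. For the last one, use the inequality of arithmetic and geometric means, which bounds it below by $2\sqrt{1-(1-l)^2}-2$.

Hence transition $j$ lowers the conditional mean of $f$, evaluated at the partial product, by at most $5e_j/2$. Stop just before the first transition that would take $\sum_je_j$ above $1$. This is a stopping time, because $e_j$ is known before the transition.

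The stopped product $X'$ satisfies $\mathbb Ef(X')\ge1-\frac52\mathbb EU$, and $X'=X$ unless $\Xi>1$. Therefore
$$\mathbb EX\ge\mathbb Ef(X')-2\,\mathbb P(\Xi>1)\ge1-\tfrac92\,\mathbb EU,$$
which gives $\mathsf d\le9\,\mathbb EU$. $\square$

### A.2 Proof of Lemma 5

In a search episode, every policy satisfies $\epsilon/4\le g\le H$ and $g\ge\psi(\iota+1/K)$.

*First claim.* Put $B=\eta\psi/4$. If $B<H$, then $\psi\le\bar w(p)$ for every $p$, because $\epsilon\le H$. So assume $B\ge H$.

Run the competitor in $m$, and let $T$ be the first episode at which $\sum_{k\le T}g(\pi_k)\ge B$. Since $g\ge\psi/K$ and $B\le\psi$, we have $T\le K$. Moreover,
$$\sum_{k\le T}\iota(\pi_k)\le\frac{B+H}{\psi}\le\frac\eta2.$$
By Markov's inequality, the models $p$ with $\mathbb E_m\sum_{k\le T}D_p(\pi_k)\le\eta$ have $\nu$-mass at least $1/2$.

For any such $p$, (4) and (5) give
$$\big(V^\pi(c,p)-\tau+\epsilon\big)_+\ge g(\pi)-3H\sqrt{D_p(\pi)}\ge\frac{g(\pi)}2-\frac{18H^2D_p(\pi)}{\epsilon}.$$
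Apply Lemma 4 with the constant $B/2$ and $Y=(18H^2/\epsilon)\sum_{k\le T}D_p(\pi_k)$. It gives $w(p)\ge\eta\psi/48-H^2/\epsilon$, that is, $\bar w(p)\ge\psi$.

*Second claim.* Since $V^{\pi_p}(c,p)\le\tau-\epsilon$, we have $g(\pi_p)\le3H\sqrt{D_p(\pi_p)}$. Let $\kappa(s,a)=\max_\pi\sum_hx_h^\pi(s,a)/g(\pi)$. Then
$$\frac{\epsilon}{36H^2}\le\frac{D_p(\pi_p)}{g(\pi_p)}\le\sum_{s,a}\kappa(s,a)\,d_p(s,a).$$
Average over $p\sim\nu$. Each of the $SA$ resulting terms on the right is at most $\max_\pi\iota(\pi)/g(\pi)\le1/\psi$. Hence $\psi\le36SAH^2/\epsilon$. $\square$

### A.3 Proof of Lemma 7

Put $W=\nu(w)+3M\sqrt K$. Run the competitor in $m$, and let $T$ be the first episode at which one of the following holds:

- (a) $T\,\Phi(\mathcal U)\ge12W$;
- (b) $\nu(\mathcal U)\sum_{k\le T}\beta(\pi_k)\ge12W$;
- (c) $T=K$.

Define $t=2\,\mathbb E_mT$, and let $\pi$ be a Markov policy with
$$t\,x^\pi=\mathbb E_m\sum_{k\le T}\big(x^{\pi_k}+x^{\pi^m}\big).$$
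The function $\beta$ is convex in the occupancy measure, and $\beta(\pi^m)=0$. Allowing for the overshoot in the last episode, the objective of (3) at $(\pi,t)$ is at most
$$2(12W+2M)+(12W+M)\le38W.$$

It remains to show that $(\pi,t)$ is feasible. One of (a), (b) and (c) holds at $T$ with probability at least $1/3$. If it is (c), then $t/K\ge2/3$ and every $y_p$ equals $1$.

Otherwise, let $\mathcal U'=\{p\in\mathcal U:tD_p(\pi)<\eta\}$. For $p\in\mathcal U'$, (10) and (4) give
$$\sum_{k\le T}\ell_p(\pi_k)\ge T\alpha_p+\sum_{k\le T}\beta(\pi_k)-Y,$$
where
$$Y=M+3M\sum_{k\le T}\Big(\sqrt{D_p(\pi_k)}+\sqrt{D_p(\pi^m)}\Big).$$
By Cauchy–Schwarz, $\mathbb E_mY\le M+3M\sqrt{2K\eta}\le2M\sqrt K$. Also $\mathbb E_m\sum_{k\le T}D_p(\pi_k)\le\eta$, so Lemma 4 applies. It gives
$$w(p)+2M\sqrt K\ge\begin{cases}2W\alpha_p/\Phi(\mathcal U)&\text{in case (a)},\\2W/\nu(\mathcal U)&\text{in case (b)}.\end{cases}$$

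Multiply by $\nu(p)$ and sum over $\mathcal U'$. The left side is then at most $W$. Thus $\Phi(\mathcal U')\le\Phi(\mathcal U)/2$ in case (a), and $\nu(\mathcal U')\le\nu(\mathcal U)/2$ in case (b). In both cases $\omega(\mathcal U\setminus\mathcal U')\ge1/4$. Since $y_p=1$ on $\mathcal U\setminus\mathcal U'$, the pair $(\pi,t)$ is feasible. $\square$
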